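# Singly connected networks without arrows: independency relationships, distributions and learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independencies of a polytree depend only on its skeleton and on one bit for each pair of adjacent edges, which says whether they meet head to head. Arrows can produce very few of the possible patterns of bits. This paper asks whether the other patterns describe anything, and shows that they all do. For a forest with an arbitrary pattern we give a separation criterion that extends d-separation, and we construct Gaussian and strictly positive binary distributions whose independencies are exactly the separations. The resulting models are characterized by nine independent axioms. They can be learnt with an optimal $\Theta(n^2)$ tests, none conditioning on more than one variable. There are $2^{\Theta(n^2)}$ of them, against $2^{O(n\log n)}$ polytrees, and almost none can be represented by a mixed graph or by a dag with hidden variables. We also determine what the polytree axioms of de Campos (1998) describe when up to three specified ones are omitted, and settle his question about their minimality.

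**Keywords:** graphical models, independency relationships, axiomatic characterization, singly connected networks, learning algorithms.

## 1. Introduction

A graphical model lets us read many independency relationships from a small combinatorial object. Singly connected networks are especially convenient, since evidence can be propagated through them by local computations (Pearl 1988) and their structure can be recovered efficiently (Rebane and Pearl 1989, Geiger *et al.* 1990).

De Campos (1998) characterized the dependency models of polytrees by eleven axioms, and left open whether any is redundant. His exact learning algorithm first finds an undirected skeleton. It then tests, for each pair of adjacent edges, whether they meet head to head, and finally looks for arrows that explain the answers. Two of his axioms, blocking and marginal chordality, serve to guarantee that these arrows exist.

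They need not exist. Let $\gamma$ be a noisy sum of independent Gaussian variables $a$ and $b$, and draw a new pair $(c,d)$ from the distribution of $(a,b)$ given $\gamma$. The skeleton is a star with centre $\gamma$. The edges from $a$ and $b$ meet head to head, as do those from $c$ and $d$, but no other pair does. No orientation produces this pattern. We therefore ask: *which head to head patterns on a forest can occur, what independencies do they entail, and which axioms describe them?*

To our knowledge, this question has not been studied. Axiomatic characterizations are known for undirected graphs (Pearl and Paz 1985) and for anterial graphs (Sadeghi 2017). The most general separation criteria (Lauritzen and Sadeghi 2018, Meek and Sadeghi 2026) still derive colliders from labels on the individual edges. Hidden nodes (Sepehr and Materassi 2019) do not account for the example above, as we shall see. In the learning literature, conflicting orientations are treated as signs of failed assumptions or mistaken tests (Faltenbacher *et al.* 2025). Boege *et al.* (2023) combine marginal and conditional constraints by using two graphs, but the resulting separation relation need not be a semi-graphoid.

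Our first aim is to show that every pattern occurs, and to develop the corresponding theory. Our second is to use that theory to clarify the polytree axioms.

Section 2 fixes the notation. Section 3 introduces marked graphs and constructs their distributions. Section 4 characterizes the models of marked forests. Section 5 studies the polytree axioms and their minimality, and Section 6 gives the learning algorithm. Section 7 concludes, and the Appendix contains the proofs of the lemmas.

## 2. Preliminaries

A *dependency model* $M=(U,I)$ consists of a set $U$ of $n$ variables and a collection of statements $I(X,Y|Z)$ about disjoint subsets of $U$. Statements with $X$ or $Y$ empty count as true. The *order* of $I(\alpha,\beta|Z)$ is $|Z|$. We write $D(\alpha,\beta)$ if $\neg I(\alpha,\beta|Z)$ for every $Z\subseteq U\setminus\{\alpha,\beta\}$.

In the axioms, different letters denote distinct variables or disjoint sets, except that $Z_1$ and $Z_2$ may overlap in P9.

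- **(P1) Symmetry:** $I(X,Y|Z)\Rightarrow I(Y,X|Z)$.
- **(P2) Decomposition/composition:** $I(X,Y\cup W|Z)\Leftrightarrow I(X,Y|Z)$ and $I(X,W|Z)$.
- **(P3) Intersection:** $I(X,Y|Z\cup W)$ and $I(X,W|Z\cup Y)\Rightarrow I(X,Y\cup W|Z)$.
- **(P4) Weak union:** $I(X,Y\cup W|Z)\Rightarrow I(X,W|Z\cup Y)$.
- **(P5) Contraction:** $I(X,W|Z\cup Y)$ and $I(X,Y|Z)\Rightarrow I(X,Y\cup W|Z)$.
- **(P6) Weak transitivity:** $I(X,Y|Z)$ and $I(X,Y|Z\cup\gamma)\Rightarrow I(X,\gamma|Z)$ or $I(\gamma,Y|Z)$.
- **(P7) Semi-strong union:** $I(\alpha,\beta|Z)$ and $\neg I(\alpha,\beta|\emptyset)\Rightarrow I(\alpha,\beta|Z\cup W)$.
- **(P8) Semi-strong atriangularity:** $D(\alpha,\gamma)$ and $D(\gamma,\beta)\Rightarrow I(\alpha,\beta|\gamma)$ or $I(\alpha,\beta|\emptyset)$.
- **(P9) Shrinkage:** $I(\alpha,\beta|Z_1\cup Z_2)\Rightarrow I(\alpha,\beta|Z_1)$ or $I(\alpha,\beta|Z_2)$.
- **(P10) Blocking:** $D(\alpha,\gamma)$ and $D(\gamma,\beta)\Rightarrow I(\alpha,\delta|\gamma\cup\beta)$ or $I(\delta,\beta|\gamma\cup\alpha)$ or $I(\alpha\cup\beta,\delta|\emptyset)$.
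- **(P11) Marginal chordality:** $I(\alpha,\beta|\emptyset)$ and $I(\gamma,\delta|\emptyset)\Rightarrow I(\alpha,\beta|\gamma)$ or $I(\alpha,\beta|\delta)$.

A *polytree* is a dag whose skeleton is a forest. A model is the d-separation model of a polytree if, and only if, it satisfies P1–P11 (de Campos 1998, Theorem 6). Every regular Gaussian distribution satisfies P1–P6 (Pearl 1988, Lněnička and Matúš 2007).

We write $\alpha\sim\beta$ for $\neg I(\alpha,\beta|\emptyset)$. For distinct variables, we say that $\gamma$ is *between* $\alpha$ and $\beta$, written $[\alpha\gamma\beta]$, if $\alpha\sim\beta$ and $I(\alpha,\beta|\gamma)$. The axioms P1–P6 give the first two rules below, and P9 gives the third.

- **(R1)** If $I(\alpha,\gamma|Z)$ or $I(\beta,\gamma|Z)$, then $I(\alpha,\beta|Z)\Leftrightarrow I(\alpha,\beta|Z\cup\gamma)$ (by P2, P4 and P5).
- **(R2)** $[\alpha\gamma\beta]$ implies $\alpha\sim\gamma$, $\gamma\sim\beta$, $\neg I(\alpha,\gamma|\beta)$ and $\neg I(\gamma,\beta|\alpha)$ (by R1 and P3).
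- **(R3)** If $I(\alpha,\beta|Z)$ and $Z\neq\emptyset$, then $I(\alpha,\beta|\gamma)$ for some $\gamma\in Z$.

The next lemma is a familiar argument for covariance graphs (compare Peña 2013).

**Lemma 1.** *Let $M$ satisfy P1–P6. Let $\alpha=t_0,\dots,t_k=\beta$ be distinct variables outside $W$, with consecutive ones dependent given $W$. Then $\neg I(\alpha,\beta|W\cup Z)$ for some $Z\subseteq\{t_1,\dots,t_{k-1}\}$.*

Let $\equiv_\gamma$ be the equivalence relation on $U\setminus\gamma$ generated by dependency given $\gamma$. We call $\gamma$ a *cut* for $\alpha,\beta$ if $I(\alpha,\beta|Z)$ for every $Z$ containing $\gamma$. Under P1–P6,

$$\gamma\text{ is a cut for }\alpha,\beta\iff\alpha\not\equiv_\gamma\beta.\tag{1}$$

One direction is Lemma 1. For the other, composition makes the class of $\alpha$ independent of all the remaining variables given $\gamma$, and we apply weak union and decomposition.

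## 3. Marked graphs: separation and probability distributions

### 3.1. *The separation criterion*

Graphs are simple and undirected. A *walk* may repeat nodes, and a *chain* may not. A *corner at* $\gamma$ is a walk $\alpha\gamma\beta$, identified with its reverse. It is a *U-turn* if $\alpha=\beta$.

**Definition 1.** *A marked graph $G$ is a graph on $U$ with a set of marked corners that includes all U-turns. A walk is straight if none of its corners is marked.*

*Given $Z\subseteq U$, a corner at $\gamma$ is open if it is marked and $\gamma\in Z$, or if it is unmarked and $\gamma\notin Z$. A walk is active if all its corners are open. The model $M(G)$ contains $I(X,Y|Z)$ when no active walk joins $X$ to $Y$.*

Marked corners play the part of head to head connections. The use of walks follows Shachter (1998) and Koster (2002), and arbitrary sets of corners appear in graph theory as forbidden transitions (Szeider 2003). Marking only the U-turns gives ordinary separation. Marking every corner gives a covariance graph.

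In a forest, straight walks are chains, and the criterion becomes local. An edge $e$ at a node $t$ is *$Z$-live at $t$* if some straight chain starts from $t$ along $e$ and ends in $Z$.

**Lemma 2.** *In a marked forest, $\alpha$ and $\beta$ are not separated by $Z$ if, and only if, a chain joins them and each of its interior nodes $t$ has a passage. A passage is a sequence $e_0,\dots,e_m$ of distinct edges at $t$ such that:*

- *$e_0$ and $e_m$ are the two edges of the chain at $t$;*
- *consecutive edges form open corners;*
- *$e_1,\dots,e_{m-1}$ are $Z$-live at $t$.*

Taking $|Z|\le1$, we see that in a marked forest

$$\begin{aligned}\alpha\sim\beta&\iff\text{a straight chain joins }\alpha\text{ and }\beta,\\ [\alpha\gamma\beta]&\iff\gamma\text{ is an interior node of such a chain.}\end{aligned}\tag{2}$$

So the edges are the pairs satisfying $D$, and the unmarked corners are those satisfying $[\alpha\gamma\beta]$. In particular, different marked forests have different models.

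Suppose that we mark the head to head connections of a polytree. A node $t\in Z$ then has a passage exactly when both chain edges point to $t$. A node $t\notin Z$ has one exactly when they do not both point to $t$, or when $t$ has a descendant in $Z$. Thus we recover d-separation.

Other markings behave differently. In a star with centre $\gamma$ and leaves $a,b,c$, mark $a\gamma b$ and $b\gamma c$ but not $a\gamma c$. Then $[a\gamma c]$ holds, while the walk $a\gamma b\gamma c$ is active given $\{\gamma,b\}$. Hence P7 fails.

### 3.2. *Gaussian and binary distributions*

The first construction uses a walk expansion, in the spirit of Malioutov *et al.* (2006). Both constructions end with the usual genericity argument (Meek 1995).

**Theorem 1.** *For every marked graph $G$, there is a regular Gaussian distribution whose dependency model is $M(G)$. In particular, $M(G)$ satisfies P1–P6.*

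*Proof.* Give each edge a parameter with $|\rho_e|<1/(3n)$. The weight $\rho^\omega$ of a walk $\omega$ is the product of the parameters of its steps. Let $R_{\alpha\beta}$ be the total weight of the straight walks of positive length from $\alpha$ to $\beta$, allowing $\alpha=\beta$.

The absolute weights of all walks of positive length from one node add up to less than $\sum_{k\ge1}3^{-k}=1/2$. So $\Sigma=\mathrm{Id}+R$ is symmetric and positive definite, and the series below converge absolutely. For distinct $\alpha,\beta\notin Z$, the partial covariance is

$$\Sigma_{\alpha\beta\cdot Z}=R_{\alpha\beta}-R_{\alpha Z}(\mathrm{Id}+R_{ZZ})^{-1}R_{Z\beta}=\sum_{k\ge0}(-1)^k\sum_{z_1,\dots,z_k\in Z}R_{\alpha z_1}R_{z_1z_2}\cdots R_{z_k\beta}.$$

After expanding, each term is a walk from $\alpha$ to $\beta$ with $k$ selected corners, all at nodes of $Z$. The selection must include every marked corner of the walk. A walk with a marked corner outside $Z$ therefore never appears. If a walk has an unmarked corner in $Z$, the terms that select it cancel those that do not. Hence

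$$\Sigma_{\alpha\beta\cdot Z}=\sum_{\omega\text{ active}}(-1)^{h(\omega)}\rho^\omega,$$

where $h(\omega)$ counts the visits of $\omega$ to $Z$.

The number of visits to $z\in Z$ is half the total exponent, in $\rho^\omega$, of the edges at $z$. Thus equal monomials have equal signs, and nothing else cancels. The series is identically zero exactly when there is no active walk. Otherwise its zeros form a null set, so almost every $\rho$ gives the right answer for all triples $(\alpha,\beta,Z)$. In a Gaussian distribution these determine all statements about sets. □

For a forest, $\Sigma_{\alpha\beta}$ is simply the product of the edge parameters along the straight chain from $\alpha$ to $\beta$, or zero if there is none. Forests also have discrete distributions.

**Theorem 2.** *For every marked forest $T$, there is a strictly positive distribution on $\{-1,1\}^U$ whose dependency model is $M(T)$.*

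*Proof.* Let $E$ be the set of edges, and $E_v$ the set of edges at $v$. Let $H_v$ be the graph on $E_v$ in which two distinct edges are joined when they form a marked corner, and let $\bar H_v$ be its complement.

For each $v$ and $S\subseteq E_v$, we define a function $\varphi_S$ on $\{-1,1\}$, with mean value $\psi_S$, by induction on $|S|$:

- $\varphi_\emptyset=1$ and $\varphi_{\{e\}}(x)=x$.
- If $H_v[S]$ is disconnected, $\varphi_S$ is the product of $\varphi_C$ over its components $C$.
- If $\bar H_v[S]$ is disconnected, $\varphi_S$ is constant, equal to the product of $\psi_C$ over its components $C$.
- If $|S|\ge2$ and both graphs are connected, $\varphi_S$ is a free constant $c_S$.

A graph and its complement cannot both be disconnected, so the definition is consistent. For every $S$, the function $\varphi_S$ factorizes over the components of $H_v[S]$, and $\psi_S$ factorizes over those of $\bar H_v[S]$. Also, $\psi_{\{e\}}=0$.

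For $W\subseteq U$, put

$$P(x_W)=2^{-|W|}\sum_{F\subseteq E}\ \prod_{e\in F}\rho_e\prod_{v\in W}\varphi_{F\cap E_v}(x_v)\prod_{v\notin W}\psi_{F\cap E_v}.\tag{3}$$

These functions are the marginals of $P(x_U)$. Every non-empty $F$ has a leaf, so for $W=\emptyset$ the sum is $1$. Thus $P$ is a strictly positive distribution whenever $(\rho,c)$ is close to zero.

*Separation implies independency.* Let $Z$ separate $X$ from $Y$, and put $W=X\cup Y\cup Z$. Let $E^*$ consist of the edges that are $W$-live at both ends.

If $F$ gives a non-zero term of (3) and $v\notin W$, then $\bar H_v[F\cap E_v]$ has no isolated vertex. So each edge of $F$ can be continued straight, in either direction, until it reaches $W$. Hence $F\subseteq E^*$.

Let $B$ consist of the edges of $E^*$ traversed by some walk that starts in $X$ and is active given $Z$. We claim that such walks traverse each edge of $B$ in both directions. Suppose one ends with the step from $u$ to $v$. Continue it straight to the first node $w\in W$, where possibly $w=v$. By separation, $w\notin Y$. If $w\in Z$, make a U-turn and return to $u$. If $w\in X$, start a new walk at $w$ and return to $u$. This proves the claim.

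The set $B$ contains all edges of $E^*$ at $X$ and none at $Y$. By the claim, no edge of $B$ forms an open corner with an edge of $E^*\setminus B$. So each node factor in (3) splits into a factor for $F\cap B$ and a factor for $F\setminus B$. Consequently $P(x_W)$ is a function of $(x_X,x_Z)$ times a function of $(x_Y,x_Z)$, which gives $I(X,Y|Z)$.

*Connection implies dependency for generic parameters.* Suppose $Z$ does not separate $\alpha$ from $\beta$. Set all variables in $Z$ to $1$. The determinant $\Delta$ of the $2\times2$ table $P(x_\alpha,x_\beta,x_Z)$ is a polynomial in $(\rho,c)$. We show that it is not identically zero.

At each interior node $t$ of the chain from $\alpha$ to $\beta$, choose a shortest passage $e_0,\dots,e_m$. It is an induced path of $H_t$ if $t\in Z$, and of $\bar H_t$ otherwise. For each of $e_1,\dots,e_{m-1}$, choose a straight side chain ending at its first node of $Z$ after $t$. Put $\rho_e=1$ on the main chain and the side chains, and $\rho_e=0$ elsewhere.

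In a non-zero term of (3), each side chain is contained in $F$ or disjoint from it. In either case, its nodes other than $t$ contribute the factor $1$. So the table is proportional to

$$(1,x_\alpha)\Big(\prod_tA_t\Big)(1,x_\beta)^{\mathsf T},$$

with the product taken along the main chain. Here $A_t(i,j)$, for $i,j\in\{0,1\}$, is the sum of $w_S$ over those $S\subseteq\{e_0,\dots,e_m\}$ for which the indicators of $e_0$ and $e_m$ are $i$ and $j$. We use $w_S=\varphi_S(1)$ if $t\in Z$, and $w_S=\psi_S$ otherwise.

It suffices to show that no $\det A_t$ is identically zero. For short passages, the definition gives:

| | $t\in Z$ | $t\notin Z$ |
|---|---|---|
| $m=1$ | $\begin{pmatrix}1&1\\1&0\end{pmatrix}$ | $\begin{pmatrix}1&0\\0&1\end{pmatrix}$ |
| $m=2$ | $\begin{pmatrix}2&1\\1&1\end{pmatrix}$ | $\begin{pmatrix}1&1\\1&0\end{pmatrix}$ |

If $m\ge3$, the path on $S=\{e_0,\dots,e_m\}$ has a connected complement, so $w_S=c_S$. This parameter occurs in no other entry or summand of $A_t$, and its coefficient in $\det A_t$ is $A_t(0,0)$. At $c=0$, every weight is $0$ or $1$ and $w_\emptyset=1$, so $A_t(0,0)\ge1$ there. Hence $\Delta$ is not the zero polynomial.

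Finally, choose $(\rho,c)$ near zero and outside the zeros of the finitely many polynomials $\Delta$. □

Formula (3) is a sum of products over a forest, with a two-valued index on each edge. Eliminating leaves evaluates it in linear time when the degrees are bounded. So these distributions keep the local propagation that makes polytrees useful.

We now compare marked forests with the graphs of Lauritzen and Sadeghi (2018), which have lines, arrows, bidirected arcs and dotted lines. Their class covers LWF, AMP and regression chain graphs, as well as the models of dags with hidden and selection variables. We use two features of their criterion. Adjacent nodes are never separated. A walk $a\gamma b$ is a collider exactly when two arrowheads, or an arrowhead and a dotted line, meet at $\gamma$; it is then connecting given $\gamma$, and otherwise it is connecting given $\emptyset$.

**Proposition 1.** *The star with leaves $a,b,c,d$ whose only marked corners, apart from U-turns, are $a\gamma b$ and $c\gamma d$ is not represented by any such graph. Of the $2^{\binom{n-1}2}$ markings of a star on $n$ nodes, at most $32^{\,n-1}$ are so represented.*

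*Proof.* Any two leaves can be separated, so a representing graph has edges only between the leaves and $\gamma$. For each leaf there are five possible edges, counting both directions of an arrow. This proves the bound.

In the example, each leaf depends on $\gamma$, so we can choose an edge from each leaf to $\gamma$. Since $I(a,b|\emptyset)$, the edge of $a$ or that of $b$ has an arrowhead at $\gamma$. The same holds for $c$ and $d$. These two edges connect their leaves given $\gamma$, contrary to (2). □

The same count applies to every forest. Thus only $2^{O(n\log n)}$ of the $2^{\Theta(n^2)}$ marked forests have such a representation.

## 4. Marked forests: independency relationships

We keep P1–P6 and P9, discard P10 and P11, and replace P7 and P8 by the following axioms.

- **(S1) Guarded union:** $I(\alpha,\beta|\gamma)$, $\neg I(\alpha,\beta|\emptyset)$ and $\neg I(\alpha,\delta|\emptyset)\Rightarrow I(\alpha,\beta|\gamma\cup\delta)$.
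- **(S2) Single connection:** $D(\alpha,\gamma)$, $D(\gamma,\beta)$, $I(Z_0,\gamma|\emptyset)$, $I(Z_1,\gamma|\alpha)$ and $I(Z_2,\gamma|\beta)\Rightarrow I(\alpha,\beta|Z)$ or $I(\alpha,\beta|Z\cup\gamma)$, where $Z=Z_0\cup Z_1\cup Z_2$.

S1 is a special case of P7. S2 reduces to P8 when $Z=\emptyset$. It says that P8 survives the observation of variables that have no access to $\gamma$ except through $\alpha$ or $\beta$.

We first show that shrinkage reduces everything to statements of low order. The induction is adapted from the proof of Theorem 4 in de Campos (1998).

**Proposition 2.** *Let $M$ and $M'$ be models on $U$, and let $M$ satisfy P1–P6 and P9.*

*(a) If $M'$ satisfies P1, P2 and P4, and contains the statements of $M$ of order at most one, then it contains all of $M$.*

*(b) If $M'$ satisfies P1–P6 and P9, and has the same relations $\sim$ and $[\,\cdots]$ as $M$, then $M'=M$.*

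*Proof.* (a) By P1 and P2, it suffices to treat $I(\alpha,\beta|Z)$, and we use induction on $|Z|$. If $|Z|\ge2$, then $Z$ is the union of two sets of the form $Z\setminus z$. So P9 gives $I(\alpha,\beta|Z\setminus z)$ for some $z\in Z$. By P6, $I(\alpha,z|Z\setminus z)$ or $I(z,\beta|Z\setminus z)$ also holds. These statements belong to $M'$ by induction. Composition and weak union then give $I(\alpha,\beta|Z)$ in $M'$.

(b) If $\alpha\not\sim\beta$, then R1 and P6 show that $I(\alpha,\beta|\gamma)$ holds exactly when $\gamma\not\sim\alpha$ or $\gamma\not\sim\beta$. So the models agree up to order one, and (a) applies in both directions. □

**Definition 2.** *The marked graph $G_M$ associated with $M$ has an edge $\alpha\beta$ when $\alpha\sim\beta$ and no variable is between them. Its corner $\alpha\gamma\beta$ is unmarked if, and only if, $[\alpha\gamma\beta]$.*

Under P9, rule R3 shows that the edges are exactly the pairs satisfying $D$. The next lemma obtains counterparts of Lemmas 2 and 3 of de Campos (1998) from weaker hypotheses.

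**Lemma 3.** *Let $M$ satisfy P1–P6 and S1.*

*(a) Every straight walk $t_0\cdots t_k$ of $G_M$, with $k\ge1$, is a chain. It satisfies $t_0\sim t_k$, and $[t_0t_jt_k]$ for $0<j<k$.*

*(b) If $\alpha\sim\beta$, a straight chain joins them. If $[\alpha\gamma\beta]$, it can be chosen to pass through $\gamma$.*

**Proposition 3.** *If $M$ satisfies P1–P6, P9, S1 and S2, then $G_M$ is a forest.*

*Proof.* Suppose $\gamma$ lies on a cycle. For each neighbour $a$ of $\gamma$, let $N_a$ be the set of last nodes of the straight chains beginning with $\gamma a$. Each $N_a$ is connected in $G_M-\gamma$. By Lemma 3, these sets cover $\{\delta:\delta\sim\gamma\}$, and $I(\delta,\gamma|a)$ holds for $\delta\in N_a\setminus a$.

The cycle supplies a chain in $G_M-\gamma$ from $N_\alpha$ to $N_\beta$, for some distinct neighbours $\alpha,\beta$. Choose the neighbours and the chain so that its length is minimal, possibly zero. No interior node belongs to any $N_a$, since that would give a shorter choice. Thus $\alpha$ and $\beta$ are joined by a chain inside

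$$Y=N_\alpha\cup N_\beta\cup\{\delta\ne\gamma:\delta\not\sim\gamma\}.$$

Composition and S2 give

$$I(\alpha,\beta|Z)\ \text{ or }\ I(\alpha,\beta|Z\cup\gamma)\qquad\text{for every }Z\subseteq Y\setminus\{\alpha,\beta\}.\tag{4}$$

Adjacent nodes are dependent given any set. So Lemma 1 gives $Z',Z''\subseteq Y\setminus\{\alpha,\beta\}$ with $\neg I(\alpha,\beta|Z')$ and $\neg I(\alpha,\beta|Z''\cup\gamma)$.

If $\alpha\not\sim\beta$, then P6 gives $\neg I(\alpha,\beta|\gamma)$. Shrinkage now gives $\neg I(\alpha,\beta|Z'\cup\gamma)$, contradicting (4) for $Z'$.

If $\alpha\sim\beta$, then (4) gives $I(\alpha,\beta|Z'')$, and R3 gives $[\alpha\delta\beta]$ for some $\delta\ne\gamma$. Since $\gamma\sim\alpha$, S1 gives $I(\alpha,\beta|\delta\cup\gamma)$. By P6, $I(\alpha,\gamma|\delta)$ or $I(\gamma,\beta|\delta)$ holds. Both contradict adjacency. □

**Theorem 3.** *A dependency model is the model of a marked forest if, and only if, it satisfies P1–P6, P9, S1 and S2. The marked forest is unique.*

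*Proof.* Consider $M(T)$ for a marked forest $T$. Theorem 1 gives P1–P6. We check the other axioms with Lemma 2.

*P9.* Suppose neither $Z_1$ nor $Z_2$ separates $\alpha$ from $\beta$, and let $Z=Z_1\cup Z_2$. For an interior node $t$ of their chain, choose $i$ such that $t\in Z_i\Leftrightarrow t\in Z$. A passage at $t$ for $Z_i$ is also a passage for $Z$, because live edges remain live. So $Z$ does not separate them.

*S1.* By (2), $\gamma$ is an interior node of a straight chain from $\alpha$ to $\beta$. Given $\{\gamma,\delta\}$, a passage at $\gamma$ must have $m=2$, with $e_1$ leading to $\delta$. Then $e_1$ forms a marked corner with the edge leading to $\alpha$. This contradicts $\delta\sim\alpha$, so there is no passage.

*S2.* The nodes $\alpha$ and $\beta$ are neighbours of $\gamma$. Suppose a third edge at $\gamma$ is $Z$-live. Its straight chain ends at some $\delta\in Z$ and avoids $\alpha$ and $\beta$. Then $\delta$ depends on $\gamma$ given each of $\emptyset$, $\alpha$ and $\beta$, contrary to the premises. So a passage at $\gamma$, for $Z$ or for $Z\cup\gamma$, can only be the corner $\alpha\gamma\beta$ itself. That corner is open for just one of the two sets.

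Conversely, let $M$ satisfy the axioms. By Proposition 3, $G_M$ is a forest. Lemma 3 and (2) show that $M$ and $M(G_M)$ have the same relations $\sim$ and $[\,\cdots]$. Proposition 2(b) gives $M=M(G_M)$. Uniqueness follows from (2). □

Combining this theorem with Proposition 2(a) shows that the separation criterion is forced by the low-order statements.

**Corollary 1.** *Let $T$ be a marked forest. If a model satisfies P1, P2 and P4 and contains the statements of $M(T)$ of order at most one, then it contains $M(T)$. By Theorem 1, nothing further follows, even for regular Gaussian distributions.*

## 5. Marked graphs: the role of each polytree axiom

### 5.1. *Omitting P8, P10 and P11*

Call a marked graph *partitioned* if:

1. whenever $\alpha\gamma\beta$ and $\beta\gamma\delta$ are marked, so is $\alpha\gamma\delta$;
2. every corner of a cycle is marked.

Informally, it consists of covariance graphs glued together at single nodes, in a tree-like arrangement.

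**Theorem 4.** *A model $M$ satisfies P1–P7 and P9 if, and only if, it is the model of a partitioned marked graph. In that case $G_M$ is partitioned, $M=M(G_M)$, and:*

*(a) P8 holds if, and only if, $G_M$ has no triangle;*

*(b) P8 and P10 hold if, and only if, $G_M$ is a forest in which no chain has two consecutive marked corners.*

*Proof.* Let $G$ be partitioned. Let $\approx_v$ be the equivalence relation on $U\setminus v$ generated by the edges of $G-v$ and by the pairs $a,b$ for which $avb$ is marked. By conditions 1 and 2, two neighbours of $v$ are equivalent exactly when their corner at $v$ is marked. We need two facts.

(A) *If $v\in Z$ and $\alpha\not\approx_v\beta$, then $Z$ separates $\alpha$ from $\beta$.* An active walk crosses $v$ only by marked corners, so it stays in one class.

(B) *If $\alpha\approx_v\beta$ and $Z$ does not separate them, then neither does $Z\cup v$.* Take an active walk. If it visits $v$, delete the part between its first and last visits. The remaining corner at $v$ joins equivalent neighbours, so it is marked.

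If neither $Z_1$ nor $Z_2$ separates $\alpha$ from $\beta$, then (A) and (B) let us add the elements of $Z_2$ to $Z_1$ one at a time without separating them. This proves P9. If $Z$ separates them and $\emptyset$ does not, then (B) gives $v\in Z$ with $\alpha\not\approx_v\beta$. Now (A) proves P7. Theorem 1 supplies P1–P6.

Conversely, let $M$ satisfy P1–P7 and P9, and hence S1. By P7 and (1), $[\alpha\gamma\beta]$ implies $\alpha\not\equiv_\gamma\beta$. For neighbours of $\gamma$, the converse follows from P6. So a corner $\alpha\gamma\beta$ of $G_M$ is marked exactly when $\alpha\equiv_\gamma\beta$. The ends of each edge of $G_M-\gamma$ are also $\equiv_\gamma$-equivalent. Thus $G_M$ is partitioned, and $\approx_\gamma$ is contained in $\equiv_\gamma$.

By Lemma 3, $M$ and $M(G_M)$ have the same relation $\sim$. Suppose $\alpha\sim\beta$. If $[\alpha\gamma\beta]$ holds in $M$, then $\gamma$ separates them in $G_M$ by (A). If it does not, a straight chain joining them avoids $\gamma$ by Lemma 3(a), and is active given $\gamma$. Proposition 2(b) now gives $M=M(G_M)$.

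(a) A triangle violates P8. Suppose there is no triangle but P8 fails at $\alpha\gamma\beta$. Then $\alpha\sim\beta$, and $[\alpha\delta\beta]$ holds for some $\delta\neq\gamma$. P7 and P6 give $I(\alpha,\gamma|\delta)$ or $I(\gamma,\beta|\delta)$, contrary to adjacency.

(b) A chain $\delta\alpha\gamma\beta$ with both corners marked violates all three alternatives of P10. Every cycle of length at least four contains such a chain. Together with (a), this proves necessity.

For sufficiency, P8 follows from (a). To check P10, consider a chain $\alpha\gamma\beta$ and another node $\delta$. If $\delta$ lies in another tree, then $I(\alpha\cup\beta,\delta|\emptyset)$. Otherwise, let $\varepsilon$ be the neighbour of $\gamma$ leading to $\delta$.

- If $\varepsilon=\alpha$, the chain from $\delta$ to $\beta$ has an unmarked corner at $\alpha$ or at $\gamma$. So (A) gives $I(\delta,\beta|\gamma\cup\alpha)$. The case $\varepsilon=\beta$ is symmetric.
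- If $\varepsilon\ne\alpha,\beta$ and one of $\varepsilon\gamma\alpha$, $\varepsilon\gamma\beta$ is unmarked, (A) gives one of the first two alternatives of P10.
- If both are marked, then $I(\alpha\cup\beta,\delta|\emptyset)$. □

By de Campos's theorem, adding P11 to case (b) leaves exactly the markings produced by arrows.

### 5.2. *Minimality*

**Theorem 5.** *No axiom among P1–P11 follows from the other ten. No axiom of Theorem 3 follows from the other eight.*

*Proof.* For each axiom we give a model that violates it and satisfies the rest of its system. For P1, take two variables and the single statement $I(\alpha,\beta|\emptyset)$. All further examples include the symmetric images of the listed statements.

On three variables, P7 and P9 are automatic, P10, P11 and S1 are vacuous, and S2 is P8. The following examples are checked directly.

| Axiom violated | Statements on $\{\alpha,\beta,\gamma\}$ |
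|---|---|
| P2 | $I(\alpha,\beta\mid\emptyset),\ I(\alpha,\gamma\mid\emptyset),\ I(\beta,\gamma\mid\emptyset)$ |
| P3 | $I(\alpha,\beta\mid\gamma),\ I(\alpha,\gamma\mid\beta)$ |
| P4 | $I(\alpha,\beta\mid\emptyset),\ I(\alpha,\gamma\mid\emptyset),\ I(\alpha,\beta\cup\gamma\mid\emptyset)$ |
| P5 | $I(\alpha,\beta\mid\gamma),\ I(\alpha,\gamma\mid\emptyset)$ |
| P6 | $I(\alpha,\beta\mid\emptyset),\ I(\alpha,\beta\mid\gamma)$ |
| P8, S2 | none |

*P7 and S1.* On the integers modulo 5, take just the statements $I(\alpha,\beta|\gamma)$ with $\alpha\ne\beta$ and $\alpha+\beta=2\gamma$. Both axioms fail. P2 holds because $\alpha$ and $\gamma$ determine $\beta$. The premises of P3 would give $3\beta=3\gamma$, which is impossible. All statements have order one, so P4–P6, P9 and P11 hold trivially. No pair satisfies $D$, so P8, P10 and S2 are vacuous.

*P9.* Take the polytree in which $\gamma$ has parents $\alpha,\beta$ and children $u,v$, and add $I(\alpha,\beta|u\cup v)$ to its model. P9 fails, since neither $u$ nor $v$ separates $\alpha$ from $\beta$.

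The addition changes no premise of P7, P8, P10, P11, S1 or S2, and has no non-trivial consequence by P4. To use it in P2, P3, P5 or P6, we would need a second premise of one of these kinds:

- $\alpha$ is separated from $\beta$ by $u$, by $v$ or by $\{u,v,\gamma\}$;
- a parent is separated from $\gamma$;
- a parent is separated from a child by a set not containing $\gamma$.

All of them are false.

*P10.* Take a chain of four nodes with both corners marked. By Theorem 4, it satisfies P1–P9 and violates P10. Here $\sim$ is adjacency. By R1, a violation of P11 would require two nodes with two common neighbours, so P11 holds.

*P11.* The star with four leaves in Proposition 1 satisfies P1–P10, by Theorem 4. It has $I(a,b|\emptyset)$ and $I(c,d|\emptyset)$. The walks $a\gamma c\gamma b$ and $a\gamma d\gamma b$ refute both conclusions of P11. □

Theorem 5 concerns the axioms as de Campos first lists them. He then uses P7 to rewrite $D(\alpha,\beta)$ as

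$$D^*(\alpha,\beta):\quad\alpha\sim\beta\ \text{ and }\ \neg I(\alpha,\beta|U\setminus\{\alpha,\beta\}).$$

Let P8\* and P10\* be the axioms with $D^*$ in place of $D$. For this version, the answer to his question is different. A *median* of three variables is a variable that, for each pair among them, either belongs to the pair or is a cut for it.

**Lemma 4.** *Under P1–P6, P8\* and P9, any three pairwise marginally dependent variables have a median.*

**Proposition 4.** *P7 follows from P1–P6, P8\* and P9. Consequently, P1–P6, P8\*, P9, P10\* and P11 form a minimal characterization of polytree models.*

*Proof.* By R3, it suffices to show that $[\alpha\gamma\beta]$ makes $\gamma$ a cut for $\alpha,\beta$. By R2 and Lemma 4, these three variables have a median $\mu$, and $\mu\ne\alpha,\beta$.

If $\mu\ne\gamma$, we have $[\alpha\mu\gamma]$, $[\gamma\mu\beta]$ and $I(\alpha,\beta|\gamma\cup\mu)$. P6 then gives $I(\alpha,\mu|\gamma)$ or $I(\mu,\beta|\gamma)$, contrary to R2. Hence $\mu=\gamma$.

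Under P7, the relations $D$ and $D^*$ coincide. So the ten axioms are equivalent to P1–P11. The corresponding ten examples in Theorem 5 all satisfy P7, and therefore prove minimality. □

## 6. Marked forests: a learning algorithm

Definition 2 can be applied directly with $O(n^3)$ tests, as in the skeleton phase of de Campos's exact algorithm. Equation (2) allows a faster search. Low-order tests were earlier used in a similar way for polytrees by Huete and de Campos (1993).

**Exact Marked Forest Algorithm**

1. Test $I(\alpha,\beta|\emptyset)$ for every pair of variables.
2. For each $\alpha$, set $S\leftarrow\{\beta:\beta\sim\alpha\}$. While $S\ne\emptyset$:
   - 2.1. Choose $\beta_0\in S$ and set $\beta\leftarrow\beta_0$.
   - 2.2. For each $\gamma\in S\setminus\beta_0$ in turn, if $I(\alpha,\beta|\gamma)$ then set $\beta\leftarrow\gamma$.
   - 2.3. Add the edge $\alpha\beta$. Remove from $S$ the node $\beta$ and every $\delta$ with $I(\alpha,\delta|\beta)$.
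3. Mark the U-turns, and mark each corner $\alpha\gamma\beta$ with $I(\alpha,\beta|\emptyset)$.

**Theorem 6.** *If $M$ is the model of a marked forest $T$, the algorithm returns $T$ after fewer than $9n^2/2$ tests, all of order at most one. Every deterministic algorithm for this task needs at least $\binom{n-1}2$ tests in the worst case, even if arbitrary statements may be tested.*

*Proof.* Fix $\alpha$. By (2), the initial set $S$ is the disjoint union, over the neighbours $a$ of $\alpha$, of the sets $N_a$ of last nodes of straight chains beginning with $\alpha a$.

Suppose $\beta_0\in N_a$. Each replacement in step 2.2 moves $\beta$ towards $\alpha$ along its chain. Once $a$ has been chosen or examined, $\beta=a$, and no later replacement occurs. Step 2.3 therefore adds the edge $\alpha a$ and removes exactly $N_a$. So all edges are found, and step 3 is correct by (2).

There are at most $2(n-1)$ rounds in total, each with fewer than $2n$ tests. Step 1 uses $\binom n2$ more.

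For the lower bound, a fixed star has $2^{\binom{n-1}2}$ markings with distinct models, and each test has two outcomes. □

For a regular Gaussian distribution not known to belong to the class, a forest returned by the algorithm can be checked against its $O(n^3)$ statements of order at most one. If they all hold, Corollary 1 guarantees that every separation in the forest is a true independency.

## 7. Concluding remarks

Every head to head pattern on a forest is the exact independency structure of a Gaussian distribution and of a positive binary distribution. These models retain a separation criterion, a finite axiomatization, distributions with local propagation, and learning from low-order tests. Thus a pattern that cannot be oriented need not indicate an erroneous test, although it excludes a perfect representation by a polytree.

Some questions remain. Formula (3) gives a family of binary distributions for each marked forest, but we have not parametrized all discrete distributions that satisfy its separations. Our algorithm assumes correct test results, and its behaviour on finite samples has not been studied. Finally, Proposition 2 shows that every model satisfying P1–P6 and shrinkage is determined by its statements of order at most one. Theorems 3 and 4 describe two families of such models, and we do not have a description of the whole class.

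## Appendix: proof of lemmas

**Proof of Lemma 1.** We use induction on $k$, for all $W$ at once. The case $k=1$ is immediate. If two non-consecutive terms are dependent given $W$, shorten the sequence and apply the induction hypothesis.

Otherwise, P6 makes $t_0$ and $t_2$ dependent given $W\cup t_1$. For $2\le i<k$, we have $I(t_1,t_{i+1}|W)$, so R1 keeps $t_i$ and $t_{i+1}$ dependent given $W\cup t_1$. Apply the induction hypothesis to $t_0,t_2,\dots,t_k$ and $W\cup t_1$. □

**Proof of Lemma 2.** Suppose the passages exist, and follow the chain from $\alpha$ to $\beta$. At each interior node $t$, make one excursion along each of $e_1,\dots,e_{m-1}$ in turn. The excursion goes straight to the first node of $Z$ after $t$, makes a U-turn, and returns. The resulting walk is active.

Conversely, take an active walk and an interior node $t$ of the chain. In a forest, a walk that leaves $t$ by an edge can return only by that edge. So its successive corners at $t$ link the edge towards $\alpha$ to the edge towards $\beta$. Deleting repetitions gives distinct edges $e_0,\dots,e_m$, with consecutive ones forming open corners.

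Each of $e_1,\dots,e_{m-1}$ begins an excursion that returns to $t$. This excursion contains a U-turn, and hence a node of $Z$ other than $t$. Up to the first such node it is straight. So the edge is $Z$-live. □

**Proof of Lemma 3.** We first prove

$$[\alpha\gamma\beta]\text{ and }[\alpha\delta\gamma]\ \Rightarrow\ [\delta\gamma\beta]\text{ and }[\alpha\delta\beta],\tag{5}$$

$$[\alpha\gamma\beta]\text{ and }[\delta\alpha\gamma]\ \Rightarrow\ [\delta\gamma\beta].\tag{6}$$

Under either hypothesis, R2 and the definition of betweenness give $\delta\ne\beta$, $\delta\sim\alpha$, $\delta\sim\gamma$ and $\neg I(\alpha,\delta|\gamma)$. S1 gives $I(\alpha,\beta|\gamma\cup\delta)$, and P6 then gives $I(\delta,\beta|\gamma)$. Since $\delta\sim\gamma\sim\beta$, another use of P6 gives $\delta\sim\beta$. Thus $[\delta\gamma\beta]$. In (5) we also have $I(\alpha,\gamma|\delta)$, so R1 gives $I(\alpha,\beta|\delta)$.

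(a) We prove $[t_0t_jt_k]$ by induction on $k$. For $k=2$ it is the definition of an unmarked corner. For $k\ge3$, reverse the walk if necessary so that $j\ge2$. Induction gives $[t_0t_{j-1}t_j]$ and $[t_{j-1}t_jt_k]$, and (6) applies. In particular, $t_0\ne t_k$ and $t_0\sim t_k$, which also hold for $k=1$. Applying this to all subwalks shows that no node is repeated.

(b) We use induction on the number of variables between $\alpha$ and $\beta$. If there are none, the two are adjacent. Otherwise, take any $\gamma$ with $[\alpha\gamma\beta]$. By (5), fewer variables lie between $\alpha$ and $\gamma$, and fewer lie between $\gamma$ and $\beta$. By R2 and induction, there are straight chains $\alpha\cdots\delta\gamma$ and $\gamma\varepsilon\cdots\beta$.

By (a), either $\delta=\alpha$ or $[\alpha\delta\gamma]$. In both cases $[\delta\gamma\beta]$, using (5) in the second. The same argument at the other end gives $[\delta\gamma\varepsilon]$. So the concatenation is straight, and it is a chain by (a). □

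**Proof of Lemma 4.** For $u\sim v$, let $C(u,v)$ be the set of cuts for $u,v$. We need two observations.

First, *if $C(u,v)=\emptyset$ then $D^*(u,v)$.* Every other variable then belongs to some set that does not separate $u$ from $v$. By P9, the union of these sets, which is $U\setminus\{u,v\}$, does not separate them either.

Second, *if $\delta\in C(u,v)$ then $\delta\sim v$ and $C(\delta,v)\subseteq C(u,v)\setminus\delta$.* We have $[u\delta v]$, so R2 gives $u\sim\delta\sim v$ and $u\notin C(\delta,v)$. Let $\varepsilon\in C(\delta,v)$. If $\varepsilon$ were also a cut for $u,\delta$, we would have $[u\varepsilon\delta]$ and $[\delta\varepsilon v]$. Then R2 would give $u\equiv_\delta\varepsilon\equiv_\delta v$, contradicting (1). Hence $u\equiv_\varepsilon\delta\not\equiv_\varepsilon v$, and so $\varepsilon\in C(u,v)$.

Now let $u,v,w$ be pairwise marginally dependent. We use induction on $|C(u,v)|+|C(u,w)|+|C(v,w)|$. This sum cannot be zero: all three pairs would satisfy $D^*$, and P8\* would give both $[uvw]$ and $[uwv]$, contrary to R2.

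So some pair has a cut $\delta$. If $\delta$ is the third variable, it is a median. Otherwise, by (1), one of the three variables is $\equiv_\delta$-equivalent to neither of the others. Call it $u$, so that $\delta\in C(u,v)\cap C(u,w)$.

By the second observation, $\delta,v,w$ are pairwise marginally dependent and have a smaller sum. Let $\mu$ be their median. Then

$$\mu\in\{\delta,v\}\cup C(\delta,v)\subseteq\{v\}\cup C(u,v),$$

and likewise $\mu\in\{w\}\cup C(u,w)$. The condition for the pair $v,w$ is unchanged. Hence $\mu$ is a median of $u,v,w$. □
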